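# TIGHT OVERDRAFT BOUNDS FOR BANDIT AUTOBIDDING WITH MANY ROI CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser may impose many return-on-investment (ROI) targets on one campaign, so that a single win helps some targets and hurts others. We study this problem in stochastic first-price auctions with win/loss feedback. We show that a bidder can collect a $1-\varepsilon$ fraction of the optimal value, less an additive $V$, while no constraint is ever overdrawn by more than
$$V=\widetilde O(\varepsilon^{-2}+\sqrt k/\varepsilon).$$
Here $k$ is the number of constraints that one auction can affect. The horizon $T$ and the total number of constraints enter only through logarithms. The bound holds at all times on every sample path and needs no feasibility margin or smoothness. Both terms are necessary, up to logarithmic factors. When competing bids have a bounded density, we obtain $\widetilde O(T^{2/3})$ regret with polylogarithmic overdraft for any fixed number of campaign-wide targets. The main tool combines re-solving an offline program with a self-balancing walk, and analyzes both backward in time. It also gives a tight bound for general online allocation with constraints of mixed sign.

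## 1 INTRODUCTION

An autobidder maximizes an advertiser's value subject to limits on spending. The formulation of Aggarwal et al. (2019) allows many limits at once, such as a target cost per click, a target cost per conversion, and a budget. Targets may also apply to overlapping segments of traffic. Each constraint behaves like an account, which a win credits with its return and debits with its price.

We consider first-price auctions in which the bidder knows neither the distribution of opportunities nor that of competing bids. After bidding, it learns only whether it won. We measure violation by the *overdraft*, the largest deficit that any account can ever reach.

The closest work treats one ROI constraint. Li et al. (2025) obtain $\widetilde O(T^{3/4})$ regret and expected violation. Anonymous (2026), our starting point, improves both to $\widetilde O(T^{2/3})$, adds a budget, and shows that zero violation forces linear regret. Some overdraft is therefore unavoidable, and these guarantees allow it to grow polynomially with $T$. We ask how much overdraft near-optimal bidding needs in the general model with many constraints.

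**Our results.** Theorem 1 shows that an overdraft of $\widetilde O(\varepsilon^{-2}+\sqrt k/\varepsilon)$ suffices for relative loss $\varepsilon$. Theorem 2 shows that both terms are needed. The first is the price of learning from one bit. The second is the price of keeping many accounts balanced, even when all distributions are known. The two prices add rather than multiply. For $1\le V\le\sqrt T/4$, the minimax regret with overdraft $V$ is therefore
$$\widetilde\Theta\Big(T\min\Big\{1,\ \frac1{\sqrt V}+\frac{\sqrt k}{V}\Big\}\Big).$$
In particular, $\sqrt k$ is the threshold below which regret is linear.

The method also applies beyond auctions. For online allocation with known outcomes and constraints of mixed sign, the optimal overdraft is $\widetilde\Theta(\sqrt k/\varepsilon)$ (Proposition 1).

Finally, a bidder can earn most of its overdraft before using it (Theorem 3). If competing bids have a bounded density, this gives $\widetilde O(T^{2/3})$ regret with overdraft $\widetilde O(\sqrt m)$ for $m\le T^{2/3}$ campaign-wide constraints. With one ROI constraint, the overdraft can be zero (Corollary 2).

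**Technique overview.** The algorithm uses no constraint multipliers. In each round it solves an offline program on the opportunities seen so far and proposes the bid assigned to the current one. These proposals are nearly feasible on average, but their fluctuations can move an account by $\sqrt T$. The algorithm therefore skips some proposals, more often when a proposal points along the accumulated error.

The errors of re-solving are centered when time is read backward, whereas the skipping rule acts forward. The key observation is that the accumulated error, tested against a direction, unrolls into a sum whose weights depend only on *later* proposals. The re-solving errors thus form a backward martingale. Its squared weights telescope to a bound that involves neither the horizon nor the dimension.

Bandit feedback requires three more ingredients. A bid grid built around rough quantiles of the competing bid makes rounding almost free for all accounts at once. A running calibration lets the algorithm realize planned win probabilities that differ from the true ones. Last, each change of the planning estimates restarts the backward analysis and costs overdraft. We keep the number of restarts polylogarithmic by exploring as broadly as a value target permits, and by searching over targets with doubling steps.

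### 1.1 Related Work

**ROI-constrained autobidding.** Feng et al. (2023) and Aggarwal et al. (2025) satisfy one ROI constraint exactly under a positive feasibility margin. The latter obtain $\widetilde O(T^{3/4})$ regret with bandit feedback. Section 4 uses their idea of building a buffer first. Hu et al. (2026) obtain $\widetilde O(T^{2/3})$ bounds with unknown values, assuming both a margin and a Lipschitz distribution function. Our first lower bound adapts the hidden-interval constructions of Kleinberg & Leighton (2003) and Anonymous (2026).

**Online allocation.** For packing constraints, capacities of order $\varepsilon^{-2}\log m$ are necessary and sufficient for relative loss $\varepsilon$ (Agrawal et al., 2014; Kesselheim et al., 2014). We take from Kesselheim et al. the idea of re-solving with the current request included and analyzing the arrivals backward. Replenishable resources have been studied under drift or replenishment assumptions (Kumar & Kleinberg, 2022; Bernasconi et al., 2024) and in closed networks (Kanoria & Qian, 2024).

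**Online discrepancy.** Our linear skipping rule comes from the self-balancing walk of Alweiss et al. (2021), which assigns signs to a fixed sequence of vectors. Bansal et al. (2021) treat stochastic arrivals. Dwivedi et al. (2019) and Smirnov & Vershynin (2025) reduce discrepancy by discarding a few independent samples. Here the vectors are selected by an optimizer that is itself learning from the sequence.

**Exploration.** Our logarithmic exploration objective follows the coverage principle of Dudík et al. (2011) and Agarwal et al. (2014). The quantile search is a simple noisy binary search (Karp & Kleinberg, 2007).

## 2 PRELIMINARIES

There are $T$ auctions and $m$ constraints. In round $t$, the bidder sees a context $x_t=(v_t,u_t,c_t)$, with value $v_t\in[0,1]$ and vectors $u_t,c_t\in[0,1]^m$. It bids $b_t\in[0,1]$ and observes only $X_t=\mathbf 1\{b_t\ge d_t\}$. The contexts are i.i.d. The competing bids $d_t\in[0,1]$ are i.i.d. with distribution function $F$ and independent of the contexts. Both distributions are unknown and arbitrary.

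A win at bid $b$ has outcome vector $a(x,b)\in[-1,1]^{m+1}$, where
$$a_0(x,b)=v,\qquad a_i(x,b)=u_i-c_ib\quad(1\le i\le m).$$
At most $k\ge1$ of the pairs $(u_i,c_i)$ are nonzero, so $\|a(x,b)\|_2\le\kappa:=\sqrt{k+1}$. To *pass* is to bid zero and ignore the result. Since $a(x,0)\ge0$, ignored wins only help. Vector inequalities are coordinatewise, and $\widetilde O$ hides powers of $\log(mT)$.

**Constraints and benchmark.** Account $i$ receives a known inflow $\beta_i\in[0,1]$ per round. Its balance is
$$Z_{t,i}=\beta_it+\sum_{s\le t}X_s\,a_i(x_s,b_s).$$
An ROI target has $\beta_i=0$, with $c_i=1$ on the auctions it covers. A budget has $u_i=0$ and $c_i=1$. The ROI-only model of Anonymous (2026) is the case $m=1$, $u_1=v$, $c_1=1$, $\beta_1=0$.

A *rule* maps a context to a random bid or a pass. The benchmark value per round is
$$w=\sup\big\{\mathbb E[F(b)v]:\ \beta_i+\mathbb E[F(b)a_i(x,b)]\ge0\text{ for all }i\ge1\big\},$$
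where the supremum is over rules and passes contribute zero.

**Regret and overdraft.** We write $\mathrm{Reg}_T=Tw-\mathbb E\sum_tv_tX_t$. A feasible hindsight strategy, applied at a random position of a simulated context sequence, is a feasible rule. Our upper bounds therefore also hold against the hindsight benchmark of Li et al. (2025).

An algorithm has *overdraft $V$* if, on every instance, almost surely $Z_{t,i}\ge-V$ for all $t$ and $i$. Setting $\beta_i=(B-V)/T$ then enforces a hard budget $B\in[V,T]$.

## 3 LEARNING WITH MANY ROI CONSTRAINTS

We first describe the algorithm, then state its guarantee and the matching lower bounds.

### 3.1 The bidding algorithm

Fix $\varepsilon\in(0,1]$ and a sufficiently large absolute constant $C_0$. Set
$$\delta=\frac\varepsilon{12},\quad L=10\ln(2mT),\quad \gamma=\frac{\delta^2}{C_0L^4},\quad \Lambda=C_0^2L^5\Big(\frac1{\delta^2}+\frac\kappa\delta\Big),\quad V_\varepsilon=4L^4\Lambda.$$
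If $T\le V_\varepsilon$, the algorithm always passes. Assume otherwise.

**The grid.** Let $M=\lceil12L\rceil$, $n_0=\lfloor\delta^2T/(3L^2)\rfloor$ and $p_0=16M/n_0$. To *probe* a bid, repeat it until it wins $M$ times or $n_0$ rounds elapse. The probe returns $M/(2\tau)$ if the $M$th win occurs in round $\tau\le n_0$, and zero otherwise.

For each level $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge p_0/8$, bisect $[0,1]$ a total of $\lceil\log_2T\rceil$ times. Keep the left half if a probe of the midpoint returns at least $p$, and the right half otherwise. The final right endpoint $\underline b$ is an *anchor*. Its *ladder* consists of $\underline b$ and the bids
$$\min\{1,\ \underline b+(1+\delta)^l/T\},\qquad 0\le l\le\lceil L/\delta\rceil.$$
Probe every ladder bid and keep those with a positive result. Call the kept bids $b^1,\dots,b^K$ and their results $f_1,\dots,f_K$. Write $F_j=F(b^j)$.

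**Planning.** An *attempt* tries to make the average outcome at least a target $h\in\mathbb R^{m+1}$. It runs in epochs of lengths $1,2,4,\dots$, each with fixed estimates $q_j$ of $F_j$. Rounds are numbered from one within each epoch.

A *plan* for round $t$ is a nonnegative matrix $\pi=(\pi_{sj})_{s\le t,\,j\le K}$ whose rows sum to at most one. Its average outcome and bid frequencies are
$$g(\pi)=\frac1t\sum_{s,j}\pi_{sj}\,q_j\,a(x_s,b^j),\qquad \mu_j(\pi)=\frac1t\sum_s\pi_{sj}.$$
The algorithm solves the convex program
$$\text{maximize }\sum_j\ln\big(\mu_j(\pi)+L/t\big)\quad\text{subject to}\quad g(\pi)\ge h-\Lambda/t. \tag{1}$$
Let $\pi^t$ be the maximizer of least Euclidean norm. It is unique, so permuting the contexts permutes its rows.

**Algorithm 1** One epoch of an attempt with target $h$

Let $N_j$ and $\bar Y_j$ be the number and mean of the samples of bid $j$ in the attempt's previous epoch. Both are zero if there are none. Set $z_0=0$ and
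$$q_j=\max\Big\{f_j,\ (1-\delta/2)\bar Y_j-\frac{C_0L}{\delta(N_j+1)}\Big\}.$$
In each round $t$:

1. Observe $x_t$. If (1) is infeasible, pass and declare that the attempt *fails*.
2. Draw a proposal $j_t=j$ with probability $\pi^t_{tj}$, and put $a_t=a(x_t,b^j)$. With the remaining probability, pass, put $a_t=0$, $I_t=0$, $p_t=1$, and go to step 5. In both cases let $e_t=a_t/\kappa$.
3. Let $\widehat F_t$ be the mean of this epoch's earlier samples of bid $j$ (zero if there are none), projected onto $[q_j/2,8q_j]$. Let $p_t$ be the projection onto $[1/16,3]$ of
$$(1-\delta)\,q_j/\widehat F_t-\gamma\langle z_{t-1},e_t\rangle. \tag{2}$$
4. Draw $U_t$ uniformly from $[0,1]$. Submit $b^j$ if $U_t\le p_t$, and pass otherwise. Let $I_t$ indicate that the proposal was submitted and won. Record the sample $Y_t=16\cdot\mathbf 1\{U_t\le1/16\}I_t$ for bid $j$.
5. Set $z_t=z_{t-1}+\max\{1,p_t\}I_te_t-(1-\delta)g(\pi^t)/\kappa$.

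The vector $z_t$ tracks the gap between realized and planned outcomes. The first term of (2) calibrates the win probability, and the second pushes $z_t$ toward zero.

**Algorithm 2** Bandit bidding with many constraints

1. Build the grid. Number the remaining rounds $1,\dots,T'$, pass in the first, and set $\overline W=1$.
2. For $n=1,2,4,\dots$ below $T'$, run a *phase* on rounds $n+1,\dots,\min\{2n,T'\}$:
   - Put $W_i=\overline W-(2^i-1)/n$ for $i\ge0$.
   - Run attempts $i=1,2,\dots$ with targets $(\max\{W_i,0\},-\beta_1,\dots,-\beta_m)$. Start the next attempt only when the current one fails.
   - At the end of the phase, set $\overline W=W_{i-1}$, where $i$ is the last attempt begun.
3. If any balance ever falls below $1-V_\varepsilon$, pass in all later rounds.

### 3.2 Regret and overdraft analysis

**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 2 has overdraft*
$$V_\varepsilon=O\big((\varepsilon^{-2}+\sqrt k/\varepsilon)\log^9(2mT)\big).$$
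*On every instance, with probability at least $1-T^{-2}$,*
$$\sum_{t\le T}v_tX_t\ge(1-\varepsilon)Tw-V_\varepsilon.$$

Taking $\varepsilon=T^{-1/3}$ gives $\widetilde O(T^{2/3})$ regret and overdraft for every $k\le T^{2/3}$. We have not optimized the logarithmic factors.

The proof rests on two properties of an attempt. First, its realized outcomes stay within $\widetilde O(\Lambda)$ of meeting $1-\delta$ times its target for as long as it runs. Second, it does not fail when its target is attainable. Indeed, a slightly thinned copy of a rule attaining the target is feasible in (1). The objective then forces enough samples of that rule's bids to keep it feasible in the next epoch.

A failure therefore certifies that the value target was too high. It also shows that earlier rounds were compared with too high a benchmark, and this saving pays for a larger step down. The full proof appears in Appendix A.

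When outcomes are known, the term $\varepsilon^{-2}$ disappears.

**Proposition 1.** *Suppose requests are i.i.d. from an unknown distribution. Each is a finite menu of options $(v,a)\in[0,1]\times\mathbb R^m$ with $\|a\|_2\le\kappa$. The algorithm sees the menu and takes at most one option. With balances and $w$ defined as above, some algorithm has overdraft $O(\kappa\log^2(2mT)/\varepsilon)$ and expected value at least $(1-\varepsilon)Tw-O(1)$.*

### 3.3 Lower bounds

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every algorithm with overdraft $V\ge1$.*

*(a) If $V\le cT^{2/3}$, some instance with one ROI constraint has $\mathrm{Reg}_T\ge cT/\sqrt V$.*

*(b) If $V\le\sqrt T/4$ and $k\ge2$, some instance with $k$ ROI constraints has*
$$\mathrm{Reg}_T\ge cT\min\bigg\{1,\ \frac{\sqrt k}{V\sqrt{\ln(2+V/\sqrt k)}}\bigg\}.$$
*Part (b) holds even if the distributions are known, and also in the setting of Proposition 1.*

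In (a), rare cheap wins finance many wins priced just above value. Missing the best cheap bid loses a fraction of the surplus, and hence a comparable fraction of the value. In (b), the accounts come in opposing pairs. The bidder must then confine a high-dimensional random walk by skipping steps. Both proofs appear in Appendix B.

**Corollary 1.** *For large $T$ and $1\le V\le\sqrt T/4$, the minimax regret with overdraft $V$ is $\widetilde\Theta(T\min\{1,V^{-1/2}+\sqrt k/V\})$.*

For the upper bound, use the least $\varepsilon\le1$ with $V_\varepsilon\le V$ and note that $V\le T/\sqrt V$. If no such $\varepsilon$ exists, always passing suffices.

## 4 EARNING THE OVERDRAFT

The instances in Theorem 2 offer almost no surplus. Define the feasibility margin
$$\sigma=\sup_{\text{rules}}\ \min_{i\ge1}\big(\beta_i+\mathbb E[F(b)a_i(x,b)]\big).$$
With different targets, Algorithm 2 raises all balances at rate about $\sigma/2$. This needs only constant accuracy, and hence little overdraft. The savings can then finance a more accurate run.

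**Theorem 3.** *There is an algorithm with overdraft $\widetilde O(\sqrt k)$ that, without knowing $\sigma$ or $w$, satisfies on every instance with $\sigma>0$*
$$\mathrm{Reg}_T=\widetilde O\Big(T^{2/3}\big(1+w/\sigma^{1/3}\big)+k^{1/4}\sqrt T\,\big(1+w/\sqrt\sigma\big)\Big).$$

If competing bids have a bounded density, a small margin forces a small benchmark. The margin then drops out of the bound.

**Corollary 2.** *Suppose $c_i\equiv1$ for all $i$ and $F$ has a density bounded by an unknown $\ell$. The algorithm of Theorem 3 has overdraft $\widetilde O(\sqrt m)$ and*
$$\mathrm{Reg}_T=\widetilde O\big(\ell^{1/3}T^{2/3}+m^{1/4}\sqrt{\ell T}\big).$$
*In the ROI-only model, the same regret is achievable with overdraft zero.*

Thus the impossibility of exact ROI in Anonymous (2026) does not persist under a density bound. The proofs appear in Appendix C.

# A PROOF OF THE UPPER BOUND

Theorem 1 is trivial if $T\le V_\varepsilon$, so assume $T>V_\varepsilon$. A balance falls by at most one per round, so step 3 of Algorithm 2 guarantees the overdraft. We analyze the run without that step and show that it is unlikely to be triggered.

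The letter $C$ denotes absolute constants independent of $C_0$. An event is *likely* if it fails with probability at most $2e^{-L}$. We use two standard bounds, in either direction of time.

- **(F1)** If martingale differences are bounded by $B$ and their conditional variances sum to at most $S$, then their sum is likely at most $C(\sqrt{SL}+BL)$ in absolute value (Freedman, 1975).
- **(F2)** For adapted variables in $[0,1]$, it is likely that their sum and the sum of their conditional means are each at most twice the other plus $2L$. This follows from $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

The proof uses $O(mT^3)$ likely events. Each is likely conditional on the history at the start of its probe or epoch, provided the earlier events hold. Hence all hold with probability at least $1-T^{-2}$. The same is true for any shorter horizon if we keep this value of $L$.

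## A.1 Balancing backward in time

**Lemma 1.** *Let $\mathcal G_0\supseteq\dots\supseteq\mathcal G_n$ be $\sigma$-fields and let $\gamma\le1/(4L)$. Let the vectors $e_s$, of norm at most one, and the numbers $0\le\rho_s\le\phi_s\le1$ be $\mathcal G_{s-1}$-measurable. For arbitrary vectors $y_s$, put*
$$z_0=0,\qquad z_s=A_sz_{s-1}+y_s,\qquad A_s=\mathrm{Id}-\gamma\phi_se_se_s^\top.$$
*Fix $t$ and a $\mathcal G_t$-measurable vector $\theta$ of norm at most one. Define $\theta_t=\theta$, $\theta_{s-1}=A_s\theta_s$ and $\alpha_s=\langle\theta_s,e_s\rangle$. Then*
$$\langle\theta,z_t\rangle=\sum_{s\le t}\langle\theta_s,y_s\rangle,\qquad|\alpha_s|\le1,\qquad\sum_{s\le t}\phi_s\alpha_s^2\le1/\gamma, \tag{3}$$
*and it is likely that*
$$\Big|\sum_{s\le t}\big\langle\theta_s,\ \rho_se_s-\mathbb E[\rho_se_s\mid\mathcal G_s]\big\rangle\Big|\le2\sqrt{L/\gamma}. \tag{4}$$

*Proof.* Since $A_s$ is symmetric, $\langle\theta_s,z_s\rangle=\langle\theta_{s-1},z_{s-1}\rangle+\langle\theta_s,y_s\rangle$. Expanding the square gives
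$$\|\theta_{s-1}\|^2\le\|\theta_s\|^2-\gamma\phi_s\alpha_s^2.$$
Both relations telescope, which proves (3).

By backward induction, $\theta_s$ is $\mathcal G_s$-measurable. Put $D_s=\rho_s\alpha_s$ and $\bar D_s=\mathbb E[D_s\mid\mathcal G_s]$. The sum in (4) equals $\sum_s(D_s-\bar D_s)$. For $|\lambda|\le1/2$, the inequality $e^{y-y^2}\le1+y$ on $[-\frac12,\frac12]$ gives
$$\mathbb E\big[e^{\lambda(D_s-\bar D_s)-\lambda^2D_s^2}\mid\mathcal G_s\big]\le(1+\lambda\bar D_s)e^{-\lambda\bar D_s}\le1.$$
Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ shows that the product of these exponentials has mean at most one. Also $\sum_sD_s^2\le1/\gamma$ by (3). Markov's inequality with $\lambda=\pm\sqrt{\gamma L}$ proves (4). □

## A.2 A grid that preserves every constraint

**Lemma 2.** *Building the grid takes at most $\delta T$ rounds and $CL^3/\delta$ wins, and $K\le2L^2/\delta$. On likely events, $f_j\le F_j\le4f_j$ for all $j$, and for every rule there is a rule using only grid bids and passes such that*
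$$\mathbb E[F_j\,a(x,b^j)]\ge(1-8\delta)\,\mathbb E[F(b)\,a(x,b)]-p_0-1/T. \tag{5}$$

*Proof.* There are at most $L$ levels, at most $L$ bisections per level, and at most $2L/\delta$ bids per ladder. So there are at most $3L^2/\delta$ probes, which gives the three counts.

For a bid $b$ with $F(b)>0$, Chernoff bounds show that the $M$th win likely occurs between times $M/(2F(b))$ and $2M/F(b)$. A positive result $f$ then satisfies $f\le F(b)\le4f$. A zero result implies $F(b)<p_0/8$.

Suppose $F(b)\ge p_0$, and choose the level with $4p\le F(b)<8p$. Its anchor satisfies $F(\underline b)\ge p>F(b)/8$. The left endpoint of its final interval is either zero or has win probability below $4p$. Hence that endpoint is at most $b$, and $\underline b\le b+1/T$.

Let $\bar b$ be the smallest bid on this ladder with $\bar b\ge b$. Both $\underline b$ and $\bar b$ are kept in the grid. If $b\le\underline b$, then $\bar b=\underline b$. Otherwise $\bar b-\underline b\le\max\{1/T,(1+\delta)(b-\underline b)\}$. In both cases,
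$$\delta\underline b+(1-\delta)\bar b\le b+1/T.$$

Replace $b$ by $\underline b$ or $\bar b$ with respective probabilities
$$(1-8\delta)\,\delta\,\frac{F(b)}{F(\underline b)}\le8\delta,\qquad(1-8\delta)(1-\delta)\frac{F(b)}{F(\bar b)}\le1-8\delta,$$
and pass otherwise. This wins with probability exactly $(1-8\delta)F(b)$, at an average price of at most $b+1/T$. Replace bids with $F(b)<p_0$ by passes, which changes each coordinate by at most $p_0$. Every coordinate of $a$ is affine in the price with slope in $[-1,0]$, so (5) follows. □

The definitions also give $2/T\le p_0\le CL^3/(\delta^2T)$.

## A.3 Transfer to realized outcomes

Fix an epoch of nominal length $n$ and condition on the history before it. For the analysis, extend it to all $n$ rounds with fresh data, using the zero plan whenever (1) is infeasible. The real epoch is a prefix of this run. In rounds without a proposal, read $q_{j_t}$ and $F_{j_t}$ as zero.

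Let $\mathcal G_t$ be generated by the unordered multiset $\{x_1,\dots,x_t\}$, together with the contexts and the random seeds for step 2 in rounds after $t$. Plans do not depend on this epoch's auction outcomes. Hence $(x_t,j_t)$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the context $x_t$ is uniform over the multiset. The symmetry of $\pi^t$ therefore gives
$$\mathbb E[q_{j_t}a_t\mid\mathcal G_t]=g(\pi^t),\qquad\Pr(j_t=j\mid\mathcal G_t)=\mu_j(\pi^t). \tag{6}$$

**Lemma 3.** *Suppose $F_j/4\le q_j\le F_j$ for all $j$. On likely events, for every $t$ before a failure,*
$$\sum_{s\le t}I_sa_s\ge(1-\delta)\,t\,h-2L\Lambda. \tag{7}$$
*Moreover, the next epoch's estimates satisfy*
$$\max\Big\{\frac{F_j}4,\ (1-\delta)F_j-\frac{2C_0L}{\delta(N_j+1)}\Big\}\le q_j\le F_j. \tag{8}$$

The first epoch of an attempt has $q_j=f_j$ and satisfies (8) by Lemma 2. By induction, Lemma 3 applies to every epoch.

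*Proof.* **The samples.** Because $p_t\ge1/16$, we have $Y_t=16\cdot\mathbf 1\{U_t\le1/16,\ d_t\le b^{j_t}\}$. Given $\mathcal G_0$, the samples are thus independent. Those of bid $j$ have mean $F_j$ and variance at most $16F_j$. Write the mean of the first $r$ of them as $F_j(1+\Delta_{j,r})$. By (F1), for all $j$ and $r$,
$$F_j|\Delta_{j,r}|\le C\big(\sqrt{F_jL/r}+L/r\big)\le\frac{\delta F_j}2+\frac{C_0L}{\delta(r+1)}.$$
Together with $F_j/4\le f_j\le F_j$, this proves (8).

Call a proposal of bid $j$ *early* if the number $r$ of earlier samples of that bid satisfies $rF_j<C_1L$, where $C_1$ is a large absolute constant. For every other proposal,
$$|\Delta_{j,r}|\le\tfrac12,\qquad\Delta_{j,r}^2\le\frac{CL}{rF_j},\qquad\widehat F_t=F_j(1+\Delta_{j,r}). \tag{9}$$
The last equality holds because $[F_j/2,3F_j/2]\subseteq[q_j/2,8q_j]$.

**A linear recursion.** In a round with proposal $j$, define
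$$\xi_t=\max\{1,p_t\}I_t-F_jp_t,\qquad\zeta_t=q_j(F_j/\widehat F_t-1).$$
Both are zero in other rounds. Let $z'_0=0$ and
$$z'_t=(\mathrm{Id}-\gamma F_{j_t}e_te_t^\top)z'_{t-1}+(1-\delta)\frac{q_{j_t}a_t-g(\pi^t)}\kappa+\xi_te_t+(1-\delta)\zeta_te_t.$$
Substituting (2) into step 5 shows that $z_t=z'_t$ as long as the projection of (2) has been inactive.

Fix $t$. Let $\theta$ be a coordinate vector or $e_{t+1}$, each of which is $\mathcal G_t$-measurable. Apply Lemma 1 to $z'$ with $\phi_s=F_{j_s}$ and $\rho_s=q_{j_s}$. By (3), $\langle\theta,z'_t\rangle$ is a sum of three terms.

*Planning error.* By (4) and (6), the first term is at most $2\sqrt{L/\gamma}$ in absolute value.

*Auction noise.* Given $\mathcal G_0$, the weights $\alpha_s$ are fixed. The $\xi_s$ are forward martingale differences bounded by $3$, with conditional variances at most $9F_{j_s}$. By (3) and (F1),
$$\Big|\sum_s\alpha_s\xi_s\Big|\le C(\sqrt{L/\gamma}+L).$$

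*Calibration error.* We always have $|\zeta_s|\le2F_{j_s}$. Early proposals thus contribute at most $CL$ per bid to $\sum_s|\alpha_s\zeta_s|$. For the other proposals, (9) gives
$$\zeta_s=-q_j\Delta_{j,r}+\frac{q_j\Delta_{j,r}^2}{1+\Delta_{j,r}}.$$
The last fraction is at most $CL/r$, so it contributes at most $CL^2$ per bid.

For the linear part, let $\alpha_{j,r}$ be the weight of the proposal of bid $j$ that follows exactly $r$ samples. Set it to zero if that proposal is early or does not occur by round $t$. Let $Y_{j,l}$ be the $l$th sample of bid $j$. Then
$$\sum_{j,r}\alpha_{j,r}\,q_j\Delta_{j,r}=\sum_{j,l}\frac{q_j}{F_j}B_{j,l}\,(Y_{j,l}-F_j),\qquad B_{j,l}=\sum_{r\ge l}\frac{\alpha_{j,r}}r.$$
The coefficients are $\mathcal G_0$-measurable, and $|B_{j,l}|\le L$. The dual form of Hardy's inequality states that $\sum_lB_{j,l}^2\le4\sum_r\alpha_{j,r}^2$. By (3), the displayed sum has conditional variance at most $64/\gamma$. By (F1), it is at most $C(\sqrt{L/\gamma}+L^2)$ in absolute value.

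Adding the three terms and taking $C_0$ large gives
$$|\langle\theta,z'_t\rangle|\le C\big(\sqrt{L/\gamma}+KL^2\big)\le\frac{\delta}{2\gamma}. \tag{10}$$
The first term of (2) lies in $[(1-\delta)/8,2]$. If $z_{t-1}=z'_{t-1}$, the second is at most $\delta/2$ in absolute value by (10). Since $\delta\le1/12$, the projection is then inactive. By induction, $z_t=z'_t$ throughout.

**Removing the weights.** Step 5 overcounts a win by $(p_t-1)_+\le2$. For a proposal that is not early, (9) and (10) give $p_t-1\le2|\Delta_{j,r}|-\delta/2$. Hence
$$F_j(p_t-1)_+\le\frac{2F_j\Delta_{j,r}^2}\delta\le\frac{CL}{\delta r}.$$
Early proposals add at most $CL$ per bid to the sum of these conditional means. By (F2), $\sum_t(p_t-1)_+I_t\le CKL^2/\delta$. Summing step 5 now yields
$$\sum_{s\le t}I_sa_s\ge(1-\delta)\sum_{s\le t}g(\pi^s)-\frac{\kappa\delta}{2\gamma}-\frac{CKL^2}\delta.$$
Before a failure, $g(\pi^s)\ge h-\Lambda/s$. Also $\sum_{s\le t}1/s\le L$, and the last two terms total at most $\Lambda$. This proves (7). □

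## A.4 Attainable targets do not fail

Call $h$ *attainable* if some grid rule satisfies
$$(1-\delta)^2\,\mathbb E[F_j\,a(x,b^j)]\ge h-2p_0. \tag{11}$$

**Lemma 4.** *On likely events, an attempt with an attainable target never fails.*

*Proof.* Fix a rule satisfying (11), and let $\mu_j^*$ be the probability that it chooses bid $j$. We show by induction that an epoch of length $n$ starts with
$$\sum_j\frac{\mu_j^*}{N_j+1}\le\frac{16KL^2}n \tag{12}$$
and contains no failure. Inequality (12) is immediate for $n=1$.

**Feasibility.** For the analysis only, apply the rule independently to each $x_s$. Let $j_s^*$ be its choice and $a_s^*$ the corresponding outcome vector. Put $e_s^*=a_s^*/\kappa$ and $\rho_s=\min\{q_j,(1-\delta)F_j\}$ for $j=j_s^*$. All three quantities are zero on a pass. By (8) and (12), the mean $g^*=\mathbb E[\rho_sa_s^*]$ satisfies
$$g^*\ge(1-\delta)\,\mathbb E[F_j\,a(x,b^j)]-\frac{32C_0KL^3}{\delta n}. \tag{13}$$

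Starting from $z_0^*=0$, define
$$\omega_s=1-\delta-\gamma\langle z^*_{s-1},e^*_s\rangle,\qquad z_s^*=z^*_{s-1}+\omega_s\rho_se_s^*-(1-\delta)g^*/\kappa.$$
This is the recursion of Lemma 1 with $\phi_s=\rho_s$ and $y_s=(1-\delta)(\rho_se_s^*-g^*/\kappa)$. Here the $s$th $\sigma$-field is generated by the pairs $(x_r,j_r^*)$ with $r>s$. Applying (4) to coordinate vectors and to $e^*_{t+1}$ gives, for all $t$ and $s$,
$$\|z_t^*\|_\infty\le\frac\delta{2\gamma},\qquad\omega_s\in[1-2\delta,1].$$

For round $t$, let $\pi'$ put weight $\omega_s\rho_s/q_{j_s^*}\in[1/2,1]$ on bid $j_s^*$ in row $s$. By (11) and (13),
$$g(\pi')=(1-\delta)g^*+\frac{\kappa z_t^*}t\ge h-2p_0-\frac{32C_0KL^3}{\delta n}-\frac{\kappa\delta}{2\gamma t}\ge h-\frac\Lambda t.$$
The last step uses $t\le n\le T$ and the bounds on $K$ and $p_0$. So (1) is feasible in every round.

**Coverage.** By (F2), the rule chooses $j$ at least $t\mu_j^*/2-L$ times in the first $t$ rounds. Hence $\mu_j(\pi')+L/t\ge\mu_j^*/4$. Write $Q_{t,j}=\mu_j(\pi^t)+L/t$. First-order optimality of $\pi^t$ in the direction of $\pi'$ gives
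$$\sum_j\frac{\mu_j^*}{Q_{t,j}}\le4\sum_j\frac{\mu_j(\pi')+L/t}{Q_{t,j}}\le4K.$$

Let $N'_j$ count this epoch's proposals of bid $j$. By (6) and (F2), applied backward,
$$\sum_{t\le n}Q_{t,j}\le2N_j'+2L+L^2\le2L^2(N'_j+1).$$
The inequality between harmonic and arithmetic means now gives
$$\sum_j\frac{\mu_j^*}{N_j'+1}\le\frac{2L^2}{n^2}\sum_{t\le n}\sum_j\frac{\mu_j^*}{Q_{t,j}}\le\frac{8KL^2}n.$$
This is (12) for the next epoch, whose length is $2n$. □

## A.5 The search over targets

*Proof of Theorem 1.* Put $w'=(1-10\delta)w$. Apply Lemma 2 to a feasible rule of value at least $w-1/T$. This shows that $(W,-\beta_1,\dots,-\beta_m)$ is attainable for every $W\le w'$.

By Lemma 4, attempt $i$ can fail only if $W_i>w'$. Hence $\overline W\ge w'$ always. Since $W_i\le0$ once $2^i>n$, each phase has at most $L$ attempts. There are at most $L$ phases and at most $L$ epochs per attempt, so there are at most $L^3$ epochs.

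By (7) and Lemma 2, every balance stays above $-2L^4\Lambda-CL^3/\delta>1-V_\varepsilon$. Step 3 of Algorithm 2 is therefore never triggered.

Consider a phase on rounds $n+1,\dots,n'$, where $n'\le2n$. Let it change $\overline W$ to $\overline W'=W_{i-1}$. Every value target used in it is at least $W_i=2\overline W'-\overline W-1/n$. The sum of these targets over its rounds is thus at least
$$(n'-n)\overline W'-(n'-n)\big(\overline W-\overline W'+1/n\big)\ge n'\,\overline W'-n\overline W-1.$$
Summing over phases gives at least $T'w'-L-1$. The at most $L^2$ rounds in which an attempt fails account for at most $L^2$ of this sum. Coordinate zero of (7) and $T'\ge(1-\delta)T$ now give
$$\sum_tv_tX_t\ge(1-\delta)(T'w'-L-1-L^2)-2L^4\Lambda\ge(1-12\delta)Tw-V_\varepsilon.\qquad\square$$

## A.6 Known outcomes

*Proof of Proposition 1.* Take $\delta=\varepsilon/4$ and $\gamma=\delta^2/(C_0L)$, and use a single epoch. In round $t$, maximize the average value of a plan on the first $t$ requests. Require the average of each $a_i$ to be at least $-\beta_i-\kappa\delta/(\gamma t)$. Draw a proposal from row $t$ of the least-norm maximizer. Accept it with probability $1-\delta-\gamma\langle z_{t-1},e_t\rangle$, projected onto $[1-2\delta,1]$, and update $z_t$ as in step 5.

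The proof of (10) applies with $q_j=F_j=1$ and no calibration error. It gives $|\langle\theta,z_t\rangle|\le C\sqrt{L/\gamma}\le\delta/\gamma$. All balances thus stay above $-\kappa\delta(1+L)/\gamma$, except with probability $O(T^{-2})$. Stopping when this level is crossed gives overdraft $O(\kappa L^2/\varepsilon)$ at expected cost $O(1)$.

Apply the feasibility construction of Lemma 4, with $\rho_s=1$, to a feasible rule of value at least $w-1/T$. Except with probability $O(T^{-2})$, it gives feasible plans that keep a $1-2\delta$ fraction of each choice. By symmetry, the expected value of a proposal equals the expected optimum of its program. The total expected value is therefore at least $(1-2\delta)^2Tw-O(1)$. □

# B PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 2(a).* Use the ROI-only model with $v=1/2$. Put
$$J=\lceil333\sqrt V\rceil,\qquad\eta=\frac{J^3}{2304\,T},\qquad y=\tfrac12+2\eta.$$
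For small enough $c$, we have $\eta\le1/8$. Define
$$F^\circ(b)=\frac{\eta}{y-\min\{b,1/4\}}\quad\text{for }0\le b<\tfrac12+\eta,$$
and $F^\circ(b)=1$ for larger bids. For $0\le j<J$, let $E_j=[\frac j{4J},\frac{j+1}{4J})$. Let $F^{(j)}$ equal $F^\circ(\frac{j+1}{4J})$ on $E_j$ and $F^\circ$ elsewhere. These are distribution functions.

The quantity $F(b)(y-b)$ is the expected surplus of bid $b$ plus $4\eta$ times its expected value. We have
$$F^{(j)}(b)(y-b)\le\eta+\Gamma_j\mathbf 1\{b\in E_j\},\qquad\Gamma_j=\frac{F^\circ(\frac{j+1}{4J})}{4J}\ge\frac\eta{4J},$$
with equality at $b=j/(4J)$ and at $b=\frac12+\eta$.

The first of these bids has expected surplus in $(0,2\eta]$, and the second has deficit $\eta$. Their mixture with zero surplus therefore puts weight at least $1/3$ on the first. Hence $4\eta w\ge\eta+\Gamma_j/3$ under $F^{(j)}$.

Let $N_j$ count the algorithm's bids in $E_j$. Its expected total surplus is at least $-V$, so
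$$4\eta\,\mathrm{Reg}_T\ge\Gamma_j\big(T/3-\mathbb E_jN_j\big)-V. \tag{14}$$

Choose $j$ with $\mathbb E_\circ N_j\le T/J$. On $E_j$, the two win probabilities lie in $[\eta,1/2]$ and differ by at most $4\eta/J$. The bound $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$ shows that their divergence is at most $32\eta/J^2$. By the chain rule, the divergence between the two transcripts is at most $32\eta T/J^3=1/72$. Pinsker's inequality then gives $\mathbb E_jN_j\le T/J+T/12\le T/6$.

The right side of (14) is thus at least $\eta T/(24J)-V$. Since $\eta T/(24J)=J^2/55296\ge2V$, we obtain $\mathrm{Reg}_T\ge T/(192J)$. □

*Proof of Theorem 2(b).* Let $r=\lfloor k/2\rfloor$, $v_t=1$ and $d_t=1/2$. Draw $\chi_t$ uniformly from $\{-1,1\}^r$. For each $i\le r$, create two ROI constraints with payment weight one and credits $(1\pm\chi_{t,i})/2$. Duplicate one constraint if $k$ is odd. Always bidding $1/2$ is feasible, so $w=1$.

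Put $S_t=\sum_{s\le t}X_s\chi_s$. Every win costs at least $1/2$, so the balances in pair $i$ are at most $S_{t,i}/2$ and $-S_{t,i}/2$. Hence $\|S_t\|_2^2\le4rV^2$. Also,
$$\|S_t\|^2-\|S_{t-1}\|^2=X_t(r+2G_t),\qquad G_t=\langle S_{t-1},\chi_t\rangle.$$
The variable $G_t$ has mean zero and satisfies $\mathbb Ee^{\lambda G_t}\le e^{2\lambda^2rV^2}$.

Choose $t$ uniformly at random. The event $A=\{X_t=0\}$ has probability $\rho=\mathrm{Reg}_T/T$. Averaging the last display gives
$$r(1-\rho)-2\,\mathbb E[G_t\mathbf 1_A]\le4rV^2/T\le r/4.$$
In particular, $\rho>0$. Jensen's inequality gives $e^{\lambda\mathbb E[G_t\mid A]}\le e^{2\lambda^2rV^2}/\rho$. Optimizing $\lambda$ yields $\mathbb E[G_t\mid A]\le2V\sqrt{2r\ln(1/\rho)}$. So either $\rho>1/2$ or
$$\rho\sqrt{\ln(1/\rho)}\ge\frac{\sqrt r}{16\sqrt2\,V}.$$
The left side is at most $\sqrt\rho$, which implies $\ln(1/\rho)\le C\ln(2+V/\sqrt k)$. Substituting this bound proves the claim. The price is deterministic, so the argument also applies when outcomes are known. □

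# C PROOFS FOR EARNING THE OVERDRAFT

*Proof of Theorem 3.* Define an *earning run* as Algorithm 2 with $\varepsilon=1/2$ and targets $(0,W-\beta_1,\dots,W-\beta_m)$, where $W=\max\{W_i,0\}$. Start it with $\overline W=2\ge\sigma$. By Lemma 2, these targets are attainable for $W\le(1-10\delta)\sigma$.

The argument of Appendix A.5 now applies with $\sigma$ in place of $w$, using coordinates $1,\dots,m$ of (7). An earning run of length $n$ thus has overdraft $V_{1/2}$. With probability at least $1-T^{-2}$, it raises every balance by at least $n\sigma/2-V_{1/2}$. Every run in this proof uses the value of $L$ for horizon $T$ and measures balances from its own start.

Let $n_1=\lceil T^{2/3}+k^{1/4}\sqrt T\rceil$. Perform earning runs of lengths $n=n_1,2n_1,4n_1,\dots$ while $n\le T/4$. If every balance is at least $V_{n/T}$ after the run of length $n$, switch to Algorithm 2 with $\varepsilon=n/T$ for all remaining rounds. If this never happens, pass thereafter. The overdraft is at most $LV_{1/2}=\widetilde O(\sqrt k)$.

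Suppose all runs meet their guarantees. The complementary event contributes $\widetilde O(1)$ to regret. Let $n^*$ be the first length in the infinite doubling sequence with $n\sigma/2\ge LV_{1/2}+V_{n/T}$. Since $V_{n/T}=\widetilde O(T^2/n^2+\sqrt k\,T/n)$,
$$n^*=\widetilde O\big(n_1+T^{2/3}\sigma^{-1/3}+k^{1/4}\sqrt{T/\sigma}+\sqrt k/\sigma\big).$$
The last term can be omitted from a bound on $\min\{n^*,T\}$, because $\min\{\sqrt k/\sigma,T\}\le k^{1/4}\sqrt{T/\sigma}$.

If the switch occurs at length $n$, then $n_1\le n\le\min\{n^*,T\}$. The earning runs lose at most $2nw$. By Theorem 1, the final run loses at most $nw+V_{n/T}=nw+\widetilde O(n_1)$. If no switch occurs, then $n^*>T/4$ and the loss is at most $Tw$. In both cases the loss is at most $4w\min\{n^*,T\}+\widetilde O(n_1)$, as claimed. □

*Proof of Corollary 2.* Assume $w>0$, since otherwise regret is nonpositive. Take a feasible rule. Replace each bid $b$ by a bid $b'\le b$ with $F(b')=F(b)/2$. Then $b-b'\ge F(b)/(2\ell)$, so for every $i\ge1$,
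$$\beta_i+\mathbb E[F(b')a_i(x,b')]\ge\beta_i+\tfrac12\mathbb E[F(b)a_i(x,b)]+\frac{\mathbb E[F(b)^2]}{4\ell}\ge\frac{(\mathbb E[F(b)v])^2}{4\ell}.$$
Hence $\sigma\ge w^2/(4\ell)$. Since $w\le1\le\ell$, Theorem 3 gives the first claim.

In the ROI-only model, let $V'=LV_{1/2}=\widetilde O(1)$. Begin by bidding $(v_t-2^{-i})_+$, with $i$ uniform on $\{0,\dots,\lceil\log_2T\rceil\}$. These bids never lower the balance. Once it reaches $V'$, run the algorithm of Theorem 3 on the remaining rounds. The balance is then never negative.

For any bid $b$ with $v-b\ge1/T$, one of the at most $L$ choices of $i$ has $2^{-i}\in((v-b)/2,\,v-b]$. That choice earns at least half the expected surplus of $b$. The first stage therefore earns at least $(\sigma-1/T)/(2L)$ per round in expectation.

If $\sigma\ge2/T$, Wald's identity bounds its expected length by $4L(V'+1)/\sigma$. Its contribution to regret is at most
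$$w\min\Big\{T,\ \frac{4L(V'+1)}\sigma\Big\}\le w\sqrt{\frac{4L(V'+1)T}{\sigma}}=\widetilde O(\sqrt{\ell T}).$$
If $\sigma<2/T$, the entire benchmark satisfies $Tw\le\sqrt{8\ell T}$. □
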